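# Limits of Action-Space Compression in DRL-based Remote State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep reinforcement learning (DRL) has been scaled to large remote estimation systems by letting a Gaussian actor generate a $d$-dimensional virtual action, which a fixed mapping turns into a channel assignment. We determine what this compression costs. We consider $N$ sensors on $M$ orthogonal channels, with capped age of information and continuous, fully supported Markov channel states. Let $\delta$ be the ratio of the actor's noise level to its Lipschitz constant. For a fixed system, $d\le (N-1)M-2$ and $\delta\to0$, we find the least probability of missing the optimal assignment by a small fixed margin, over all mappings and actors. Its exact order is $\delta^{d/2}$ for even $d$ and $(\delta^2\ln(1/\delta))^{(d+1)/4}$ for odd $d$. For i.i.d. channel states with bounded density and $(N-1)M\ge5$, the least excess mean-square error has order $\delta^2$, and four virtual dimensions are necessary and sufficient to reach it. On two or more channels, the existing $N$-dimensional sorting mapping reaches only order $\delta$. Two copies of it and a switch reach $\delta^2$.

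## I. Introduction

A remote estimator that serves $N$ sensors over $M$ orthogonal channels chooses among $N!/(N-M)!$ assignments in every slot. A neural network with one output per assignment is therefore practical only for small systems. Pang, Liu, Li and Vucetic [1] reached fifty sensors by compressing the action space. Their actor generates a short continuous vector, which is sorted or read as a binary word to give the real action.

They argue that an action mapping should not force the actor to approximate a discontinuous function, and on this ground they prefer a binary code to a scalar quantizer. This suggests two questions:

1. How well can a continuous actor schedule through the best mapping of a given dimension?
2. Do the existing mappings reach this limit, and if not, what should replace them?

### A. Related Work

**Large action spaces.** Deep Q-networks were applied to sensor scheduling in [2]. Continuous action embeddings appear in [3], [4], and decoding by sorting goes back to random keys [5]. Chandak et al. [4] show that an embedding can represent an optimal policy when the state set is finite and the actor is unrestricted.

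**Label embeddings.** A consistent convex surrogate for $K$-class classification needs $K-1$ dimensions [6]. The closest work to ours is by Nueve et al. [7]. For the square loss and a nearest-vertex link, they show that smaller polytope embeddings sometimes return a label of probability zero. They also give low-noise conditions under which the cube and the permutahedron are safe.

**Topological obstructions.** Borsuk-type bounds for continuous encoders with arbitrary decoders are classical [8]. Xiang and Li [9] prove that certain rotation representations force a continuous network to fail at some input. They repair this with self-selecting ensembles, an idea that we borrow in Section IV-B.

### B. Limitations and Challenges

**1) No rates.** These impossibility results exhibit a bad input. Estimation performance is an average, so one needs the probability of a bad decision as a function of the dimension.

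**2) No comparison with the best mapping.** The mappings of [1] were evaluated by simulation. A converse must cover all mappings, including learned ones, although the optimal action values have no closed form.

### C. Contributions

Our results concern orthogonal access (Scenario 1 of [1]) with continuous channel states and capped age of information (AoI). They are asymptotic in the actor's resolution $\delta$, for a fixed system. To our knowledge, they are the first matching bounds of this kind.

**1) The exact tradeoff between dimension and reliability.** For every $d\le(N-1)M-2$, we determine the least misallocation probability up to constant factors. This includes a logarithmic factor that occurs exactly in odd dimensions.

**2) The dimension needed for optimal estimation.** For i.i.d. channels with bounded density and $(N-1)M\ge5$, the best order of excess mean-square error (MSE) requires exactly four dimensions, however large the system is.

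**3) The order of the existing mappings, and a repair.** Sorting ($M\ge2$) and binary coding ($M=1$) have the same order as the best two-dimensional mapping. Duplicating them and adding a switch improves $\delta$ to $\delta^2$.

**Table I.** Orders as $\delta\to0$, under the hypotheses of Propositions 1, 2 and 4.

| Mapping | Dimension | Misallocation probability | Excess MSE |
|---|---|---|---|
| Scalar quantizer | $1$ | $\delta\sqrt{\ln(1/\delta)}$ | $\delta\sqrt{\ln(1/\delta)}$ |
| Binary code, $M=1$ | $\log_2N$ | $\delta$ | $\delta$ |
| Sorting, $M\ge2$ | $N$ | $\delta$ | $\delta$ |
| **Best possible** | $2$ | $\delta$ | $\delta$ |
| **Best possible** | $3$ | $\delta^2\ln(1/\delta)$ | $\delta^2\ln(1/\delta)$ |
| **Best possible** | even $d\ge4$ | $\delta^{d/2}$ | $\delta^2$ |
| **Best possible** | odd $d\ge5$ | $(\delta^2\ln(1/\delta))^{(d+1)/4}$ | $\delta^2$ |
| **Two-register sorting** | $2N+1$ | $O(\delta^2)$ | $\delta^2$ |

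**Outline:** Section II gives the model. Section III formulates the problem and states the limits. Section IV presents the mappings, and Section V concludes. The proofs are in the appendices.

**Notations:** $|\cdot|$ is the Euclidean norm, $\odot$ is the entrywise product, and $x_+=\max\{x,0\}$. $\Phi$ is the standard normal distribution function. The symbol $\asymp$ means equality up to constant factors for all small $\delta$. The letter $c$ denotes positive constants that may change from line to line.

## II. System Model of Remote State Estimation

### A. Remote State Estimation

Let $N>M\ge1$. As in [1], sensor $n$ runs a steady-state Kalman filter with error covariance $\bar{\mathbf P}_n$. Its plant has system matrix $\mathbf A_n$ and disturbance covariance $\mathbf W_n$. At AoI $\tau_n$, the remote estimation MSE is

$$J_n(\tau_n)=\operatorname{Tr}f_n^{\tau_n}(\bar{\mathbf P}_n),\qquad f_n(\mathbf X)=\mathbf A_n\mathbf X\mathbf A_n^{\mathrm T}+\mathbf W_n .$$

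We cap the AoI at an arbitrary $\bar\tau\ge2$ and assume $J_n(1)<J_n(2)\le\dots\le J_n(\bar\tau)$. The plants need not be identical. The cost per slot is $J(\boldsymbol\tau)=\sum_nJ_n(\tau_n)$, and $\boldsymbol\tau(0)$ is fixed.

If the packets of a set $S$ of sensors arrive, the next AoI vector is $\boldsymbol\tau^S$. Its $n$th entry is $1$ for $n\in S$ and $\min\{\tau_n+1,\bar\tau\}$ otherwise.

### B. Wireless Channel Model

The channel state is $\mathbf q(t)\in[0,1]^{N\times M}$, where $q_{n,m}$ is the packet success probability of sensor $n$ on channel $m$. It is an observed, time-homogeneous Markov chain that is unaffected by the transmissions. Packet outcomes are conditionally independent given the channel states.

The channel in [1] is quantized. We leave it unquantized, because continuity places no restriction on an actor with finitely many inputs. We use two sets of assumptions.

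**(A1)** The transition kernel maps continuous functions to continuous functions. The law of $\mathbf q(0)$ has a density that is bounded away from zero on each compact subset of $(0,1)^{N\times M}$.

**(A2)** In addition to (A1), the $\mathbf q(t)$ are i.i.d. over time and their density is bounded.

Independent Rayleigh fading with the short-packet error formula of [1] satisfies (A1). It does not satisfy (A2), since the density is unbounded near zero.

### C. Actors and Action Mappings

An action is an injective map $a$ from channels to sensors. The action set $\mathcal A$ has $K=N!/(N-M)!$ elements. An *action mapping* of dimension $d$ is any Borel function $\phi:\mathbb R^d\to\mathcal A$.

In state $\mathbf s=(\boldsymbol\tau,\mathbf q)$, the action is $\phi(\tilde{\mathbf a})$, where

$$\tilde{\mathbf a}=\boldsymbol\mu(\mathbf s)+\boldsymbol\sigma(\mathbf s)\odot\boldsymbol\xi,\qquad \boldsymbol\mu(\mathbf s)\in[-1,1]^d,$$

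and $\boldsymbol\xi$ is a fresh standard Gaussian vector. This is the form of policy trained in [1].

**Definition 1 (Resolution).** An actor has resolution $\delta$ if there is $\sigma_0>0$ such that all entries of $\boldsymbol\sigma(\mathbf s)$ are at least $\sigma_0$, and both $\boldsymbol\mu$ and $\boldsymbol\sigma$ are $(\sigma_0/\delta)$-Lipschitz in $\mathbf s$.

Such an actor cannot reliably distinguish states that are much closer than $\delta$.

## III. Problem Formulation

### A. MDP Formulation

Let $V$ be the optimal cost of the Markov decision process (MDP) with discount factor $\beta\in(0,1)$. Put $U(\boldsymbol\tau,\mathbf q)=\mathbb E[V(\boldsymbol\tau,\mathbf q(1))\mid\mathbf q(0)=\mathbf q]$. Then $V(\mathbf s)=\min_aQ(\mathbf s,a)$, where

$$Q(\mathbf s,a)=J(\boldsymbol\tau)+\beta\sum_{C\subseteq\{1,\dots,M\}}\ \prod_{m\in C}q_{a(m),m}\prod_{m\notin C}(1-q_{a(m),m})\;U(\boldsymbol\tau^{a(C)},\mathbf q).\tag{1}$$

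Value iteration converges uniformly, and it preserves both continuity and monotonicity in $\boldsymbol\tau$. Hence $U$ and $Q$ are continuous, and $V-J$ is nondecreasing in $\boldsymbol\tau$. For $n\notin S$ this gives

$$\beta\big[U(\boldsymbol\tau^S,\mathbf q)-U(\boldsymbol\tau^{S\cup\{n\}},\mathbf q)\big]\ge c_0\triangleq\beta\min_i\big(J_i(2)-J_i(1)\big)>0.\tag{2}$$

Under (A2), $U$ does not depend on $\mathbf q$. Then $Q$ is a polynomial in $\mathbf q$, and

$$\frac{\partial Q(\mathbf s,a)}{\partial q_{n,m}}\le-c_0\ \text{ if }a(m)=n,\qquad \frac{\partial Q(\mathbf s,a)}{\partial q_{n,m}}=0\ \text{ otherwise.}\tag{3}$$

The *gap* of an action is $\Delta(\mathbf s,a)=Q(\mathbf s,a)-V(\mathbf s)$. For a mapping $\phi$ and a margin $\epsilon>0$, define the *misallocation probability* and the *excess MSE* by

$$B_\epsilon(\phi,\delta)=\inf\,(1-\beta)\sum_{t\ge0}\beta^t\Pr[\Delta(\mathbf s(t),a(t))>\epsilon],$$

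$$\mathcal E(\phi,\delta)=\inf\sum_{t\ge0}\beta^t\,\mathbb E[\Delta(\mathbf s(t),a(t))].$$

Both infima are over actors of resolution $\delta$. By telescoping, the second sum is the actor's discounted MSE minus the optimal discounted MSE. Clearly $\mathcal E\ge\epsilon B_\epsilon$.

### B. Limits of Compression

Write

$$D=(N-1)M,\qquad k=\lceil d/2\rceil,\qquad \eta_d=\begin{cases}\delta,&d\text{ even},\\ \delta\sqrt{\ln(1/\delta)},&d\text{ odd}.\end{cases}$$

Constants may depend on the system, $d$ and $\epsilon$. They never depend on $\delta$, the actor, or the mapping in a converse bound.

**Proposition 1.** Assume (A1) and $1\le d\le D-2$.

(a) *Converse.* There are $\epsilon_0,\delta_0,c>0$ such that every mapping of dimension $d$ satisfies

$$B_\epsilon(\phi,\delta)\ge c\,\eta_d^{\,k}\qquad\text{for all }\epsilon\le\epsilon_0,\ \delta\le\delta_0 .$$

(b) *Achievability.* The moment mapping $\phi_d$ of Section IV-A, which depends only on $N$, $M$ and $d$, satisfies $B_\epsilon(\phi_d,\delta)=O(\eta_d^{\,k})$ for every $\epsilon>0$.

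**Proposition 2.** Assume (A2) and $D\ge5$. With the infimum taken over mappings of dimension $d$,

$$\inf_\phi\mathcal E(\phi,\delta)\asymp\begin{cases}\delta\sqrt{\ln(1/\delta)},&d=1,\\ \delta,&d=2,\\ \delta^2\ln(1/\delta),&d=3,\\ \delta^2,&d\ge4.\end{cases}$$

**Proposition 3.** Assume (A1).

(a) Let $d<D$. There is $\epsilon_0>0$ such that every mapping has $B_{\epsilon_0}(\phi,\delta)\ge c\,\delta^d$ for small $\delta$. Moreover, for every continuous $\boldsymbol\mu$, the noiseless policy $\phi\circ\boldsymbol\mu$ has gap greater than $\epsilon_0$ at some state.

(b) Let $d\ge NM$. A mapping that depends on the system achieves $B_\epsilon(\phi,\delta)=O(e^{-c/\delta^2})$ for every $\epsilon>0$.

*Proofs.* See Appendix A for the lower bounds and Appendix B for the upper bounds.

**Remark 1.** The exponent comes from ties. Typically $j+1$ assignments tie on a set of codimension $j$, whose $\delta$-neighborhood has probability of order $\delta^j$. Near a tie, the actor must move among the tied assignments without passing through a bad one. In dimension $2k-1$ or $2k$, this can be arranged for all ties of $k$ assignments, but not for all ties of $k+1$. By Proposition 3, decay faster than every power of $\delta$ needs almost as many dimensions as the channel state has.

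**Remark 2.** The constants are not optimized. The converse uses deep-fade states, so $\epsilon_0$ and $c$ may be small, and the achievability constants grow with $K$ and $\bar\tau^N$. The results describe the best actor of a given resolution. They do not assert that training finds it.

## IV. Action Mapping Schemes

### A. Moment Mappings

Give the actions distinct, equally spaced labels $\chi_a\in[0,1]$. For $\mathbf w\in\mathbb R^{\mathcal A}$, let $\mathbf H\mathbf w\in\mathbb R^d$ list the moments $\sum_aw_a\chi_a^{\,j}$ as follows.

- For $d=2k$, use $j=0,\dots,2k-1$. Let $\mathcal W$ be the set of nonnegative vectors with at most $k$ nonzero entries.
- For $d=2k-1$, use $j=1,\dots,2k-1$. Let $\mathcal W$ be the set of probability vectors with at most $k$ nonzero entries.

The mapping $\phi_d$ finds $\hat{\mathbf w}\in\mathcal W$ minimizing $|\mathbf H\hat{\mathbf w}-\tilde{\mathbf a}|$ and returns the action with the largest $\hat w_a$. Ties between supports and between actions are broken in a fixed order.

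The virtual action thus encodes a weighted shortlist of $k$ assignments, using the classical moment-curve construction of neighborly polytopes [10]. The mapping $\phi_1$ is a uniform scalar quantizer. We make no claim that $\phi_d$ is practical for large $K$.

### B. Existing Mappings and Their Two-Register Versions

The *sorting mapping* of [1] has $d=N$. It gives channel $m$ to the sensor with the $m$th largest entry of $\tilde{\mathbf a}$.

The *binary mapping* reads the signs of $\tilde{\mathbf a}$ as a binary index. In [1] it selects a channel under non-orthogonal access. Here we use it to select one of $N=2^d$ sensors when $M=1$.

For either mapping $\phi$, define its *two-register version*, of dimension $2d+1$, by

$$\phi^{(2)}(\mathbf z^+,\mathbf z^-,\zeta)=\begin{cases}\phi(\mathbf z^+),&\zeta\ge0,\\ \phi(\mathbf z^-),&\zeta<0.\end{cases}$$

This is a self-selecting ensemble in the sense of [9]. The actor can load a new assignment into the idle register and then move the switch. Decoding still takes one evaluation of $\phi$.

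**Proposition 4.** Let $\phi$ be the sorting mapping with $M\ge2$, or the binary mapping with $M=1$ and $N=2^d\ge4$.

(a) Under (A1), for every sufficiently small $\epsilon$, we have $B_\epsilon(\phi,\delta)\asymp\delta$ and $B_\epsilon(\phi^{(2)},\delta)=O(\delta^2)$.

(b) Under (A2), we have $\mathcal E(\phi,\delta)\asymp\delta$ and $\mathcal E(\phi^{(2)},\delta)\asymp\delta^2$.

*Proof.* See Appendices A and B.

**Remark 3.** In this setting the binary code does improve on the scalar quantizer, in line with [1]. The improvement in order is only a factor $\sqrt{\ln(1/\delta)}$, while the second register gains a factor $1/\delta$.

## V. Conclusions

For orthogonal access with continuous channel states and capped AoI, we have found the exact order of the misallocation probability in every dimension up to $(N-1)M-2$. Under (A2) and for $(N-1)M\ge5$, four dimensions are necessary and sufficient for the best order of excess MSE. Sorting misses this order on two or more channels, and a second register attains it.

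The least dimension that gives faster than polynomial decay lies between $(N-1)M$ and $NM$, and we have not determined it. The dependence of the constants on the system size, the hybrid actions of non-orthogonal access, and the effect of the second register on training also remain open.

## Appendix A: Proofs of the Lower Bounds

We use three published theorems.

- **Refinement theorem** [10, Sec. 11.1]. For every $D$-dimensional polytope $P$, there is a homeomorphism from the $D$-simplex onto $P$ that carries each face onto a union of faces.
- **Topological Radon theorem** [11]. Every continuous map from the $(d+1)$-simplex to $\mathbb R^d$ sends two disjoint faces to intersecting sets.
- **Sharpened van Kampen–Flores theorem** [12, Thm. 6.6]. Every continuous map from the $(d+2)$-simplex to $\mathbb R^d$ sends two disjoint faces, of dimensions $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$, to intersecting sets.

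Gaps are nonnegative, so it suffices to bound the terms with $t=0$. We drop $\boldsymbol\tau=\boldsymbol\tau(0)$ from the arguments.

### 1) Reduction to constant noise

Put $\sigma=\sigma_0/\sqrt2$ and $\varsigma_i=(\sigma_i^2-\sigma^2)^{1/2}$. Then $\tilde{\mathbf a}$ has the law of $\boldsymbol\mu+\boldsymbol\varsigma\odot\boldsymbol\xi'+\sigma\boldsymbol\xi$, where $\boldsymbol\xi'$ is an independent copy of $\boldsymbol\xi$.

The event $\|\boldsymbol\xi'\|_\infty\le1$ has probability at least $2^{-d}$. Since $\mathrm d\varsigma_i/\mathrm d\sigma_i\le\sqrt2$, on this event $\boldsymbol\mu+\boldsymbol\varsigma\odot\boldsymbol\xi'$ has Lipschitz constant at most $(1+\sqrt2)\sigma_0/\delta\le4\sigma/\delta$. Conditioning on $\boldsymbol\xi'$, we may therefore assume

$$\tilde{\mathbf a}=\boldsymbol\mu(\mathbf q)+\sigma\boldsymbol\xi,\qquad\boldsymbol\mu\text{ is }(4\sigma/\delta)\text{-Lipschitz},$$

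with no restriction on the range of $\boldsymbol\mu$.

For every Borel set $Z$, the Neyman–Pearson lemma gives

$$\Pr[\mathbf z+\sigma\boldsymbol\xi\in Z]\ge\Phi(\alpha),\quad|\mathbf z'-\mathbf z|\le\rho\sigma\quad\Longrightarrow\quad\Pr[\mathbf z'+\sigma\boldsymbol\xi\in Z]\ge\Phi(\alpha-\rho).\tag{4}$$

### 2) Assignment problems inside the MDP

Let $T$ be a simplex, let $\mathbf R:T\to(0,\infty)^{N\times M}$ be continuous, and let $\kappa>0$. Define

$$g(x,a)=\max_{a'}\sum_mR_{a'(m),m}(x)-\sum_mR_{a(m),m}(x),\qquad\mathcal G(x)=\{a:g(x,a)\le\kappa\}.$$

Thus $\mathcal G(x)$ is the set of nearly optimal assignments for the weights $\mathbf R(x)$.

**Lemma 1.** There are a Lipschitz map $\gamma:T\to\mathbb R^{N\times M}$ and $r,\epsilon_0>0$ with the following properties. The closed $2r$-neighborhood $\Omega$ of $\gamma(T)$ lies in $(0,1)^{N\times M}$. Also, $\Delta(\mathbf q,a)>\epsilon_0$ whenever $|\mathbf q-\gamma(x)|\le2r$ and $a\notin\mathcal G(x)$.

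*Proof.* Let $u_n=\beta[U(\boldsymbol\tau^\emptyset,\mathbf 0)-U(\boldsymbol\tau^{\{n\}},\mathbf 0)]$, which is positive by (2). By (1) and the continuity of $U$,

$$Q(\mathbf q,a)=J(\boldsymbol\tau)+\beta U(\boldsymbol\tau^\emptyset,\mathbf q)-\sum_mu_{a(m)}q_{a(m),m}+o(|\mathbf q|).$$

The first two terms do not depend on $a$. Put $\gamma_0(x)=\lambda\,(R_{n,m}(x)/u_n)_{n,m}$. For a small fixed $\lambda>0$, the set $\gamma_0(T)$ lies in the open cube, and

$$|\Delta(\gamma_0(x),a)-\lambda g(x,a)|\le\lambda\kappa/4\quad\text{for all }x,a.$$

Choose $r$ so that the closed $3r$-neighborhood of $\gamma_0(T)$ lies in the open cube and $\Delta$ varies by at most $\lambda\kappa/4$ over distance $3r$. Let $\gamma$ be a polynomial map within $r$ of $\gamma_0$, and take $\epsilon_0=\lambda\kappa/2$. ∎

For a shift $|\mathbf v|\le r$, define

$$\boldsymbol\mu_{\mathbf v}(x)=\boldsymbol\mu(\gamma(x)+\mathbf v),\qquad p_{\mathbf v}(x)=\Pr[\phi(\boldsymbol\mu_{\mathbf v}(x)+\sigma\boldsymbol\xi)\notin\mathcal G(x)].$$

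Let $b(\mathbf q)$ be the probability that the action chosen at $\mathbf q$ has gap above $\epsilon_0$. Let $\nu$ be the sum of the Lebesgue measures of all faces of $T$, with unit mass at each vertex. Put

$$I(\mathbf v)=\int b(\gamma(x)+\mathbf v)\,\mathrm d\nu(x).$$

**Lemma 2.**

(i) If $x$ lies in a $j$-dimensional face, $p_{\mathbf v}(x)\ge\Phi(\alpha)$ and $0<\rho\le1/\delta$, then $I(\mathbf v)\ge c(\rho\delta)^j\Phi(\alpha-\rho)$.

(ii) $\mathbb E[b(\mathbf q(0))]\ge c\inf_{|\mathbf v|\le r}I(\mathbf v)$.

*Proof.* (i) Let $L\ge1$ be a Lipschitz constant of $\gamma$. Consider the points $x'$ of the face with $|x'-x|\le\rho\delta\min\{r,1/4\}/L$. They include a homothetic copy of the face with ratio $c\rho\delta$, so their measure is at least $c(\rho\delta)^j$. Each satisfies

$$|\gamma(x')+\mathbf v-\gamma(x)|\le2r,\qquad|\boldsymbol\mu_{\mathbf v}(x')-\boldsymbol\mu_{\mathbf v}(x)|\le\rho\sigma .$$

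Lemma 1 and (4) give $b(\gamma(x')+\mathbf v)\ge\Phi(\alpha-\rho)$.

(ii) By Fubini's theorem, $\int_{|\mathbf v|\le r}I(\mathbf v)\,\mathrm d\mathbf v\le\nu(T)\int_\Omega b(\mathbf q)\,\mathrm d\mathbf q$. The density of $\mathbf q(0)$ is bounded below on $\Omega$. ∎

**Lemma 3.** If $T$ is the $D$-simplex, then $\mathbf R$ and $\kappa$ can be chosen so that $\mathcal G(x)\cap\mathcal G(y)=\emptyset$ whenever $x$ and $y$ lie in disjoint faces.

*Proof.* Let $P$ be the convex hull of the $N\times M$ incidence matrices of the assignments. By the Birkhoff–von Neumann theorem, $P$ consists of the nonnegative matrices with column sums $1$ and row sums at most $1$. Write these inequalities as $\ell_i(\mathbf X)\ge0$. The matrix with all entries $1/N$ satisfies them strictly, so $\dim P=D$. Let $\psi:T\to P$ be given by the refinement theorem.

If a family of the $\ell_i$ has no common zero in $P$, then its maximum has a positive minimum on $P$. There are finitely many families. Hence there is $\theta>0$ such that, for every $\mathbf X\in P$, the $\ell_i$ with $\ell_i(\mathbf X)<\theta$ have a common zero in $P$. The affine function

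$$\mathbf Y\mapsto-\sum_i(\theta-\ell_i(\mathbf X))_+\,\ell_i(\mathbf Y)$$

is maximized over $P$ exactly at these common zeros. They lie in the smallest face containing $\mathbf X$.

Let $\mathbf R(x)$ be the coefficient matrix of this function for $\mathbf X=\psi(x)$, with a large constant added to all entries. It is continuous and positive. The added constant does not change the maximizers, because the entries of every $\mathbf Y\in P$ sum to $M$.

If $x$ lies in a face $T'$ and $g(x,a)=0$, then the incidence matrix of $a$ lies in $\psi(T')$, since $\psi(T')$ is a union of faces. Therefore $\min_a\max\{g(x,a),g(y,a)\}>0$ for $x,y$ in disjoint faces. Such pairs form a compact set. Take $\kappa$ to be half the minimum over this set. ∎

### 3) Propositions 1(a) and 3(a)

Use the weights of Lemma 3, and fix $\mathbf v$. Apply the sharpened van Kampen–Flores theorem to $\boldsymbol\mu_{\mathbf v}$ on a $(d+2)$-face of $T$. It gives points $x$ and $y$, in disjoint faces of dimensions $k$ and $\lfloor d/2\rfloor$ respectively, with $\boldsymbol\mu_{\mathbf v}(x)=\boldsymbol\mu_{\mathbf v}(y)$. Since $\mathcal G(x)$ and $\mathcal G(y)$ are disjoint,

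$$p_{\mathbf v}(x)+p_{\mathbf v}(y)\ge1.\tag{5}$$

If $d$ is even, one term is at least $\Phi(0)$. Lemma 2(i) with $\rho=1$ gives $I(\mathbf v)\ge c\delta^k$.

If $d$ is odd, put $\alpha=\sqrt{\ln(1/\delta)}$. By (5), one of two cases holds.

- $p_{\mathbf v}(x)\ge\Phi(\alpha)$. Lemma 2(i) with $\rho=\alpha$ gives $I(\mathbf v)\ge c(\alpha\delta)^k$.
- $p_{\mathbf v}(y)\ge\Phi(-\alpha)$. Lemma 2(i) with $\rho=1$ gives $I(\mathbf v)\ge c\delta^{k-1}\Phi(-\alpha-1)=\delta^{k-1/2+o(1)}$. This exceeds $(\alpha\delta)^k$ for small $\delta$.

Lemma 2(ii) now proves Proposition 1(a). Since $\mathcal E\ge\epsilon_0B_{\epsilon_0}$, it also proves the lower bounds of Proposition 2 for $d\le3$.

For $d<D$, the topological Radon theorem gives $\boldsymbol\mu_{\mathbf v}(x)=\boldsymbol\mu_{\mathbf v}(y)$ with $x,y$ in disjoint faces of dimension at most $d$. Then (5) and Lemma 2 give $B_{\epsilon_0}\ge c\delta^d$. For a continuous noiseless actor, take $\mathbf v=\mathbf 0$. The same action is used at $\gamma(x)$ and $\gamma(y)$, and by Lemmas 1 and 3 its gap exceeds $\epsilon_0$ at one of them. This proves Proposition 3(a).

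### 4) Sorting and binary mappings

Take $T=[0,1]$ and $\kappa=1/2$. Set

$$R_{1,1}(x)=4-2x,\qquad R_{M+1,1}=3,\qquad R_{m,m}=3\quad(2\le m\le M),\tag{6}$$

and let all other entries be $1$. Put $a=(1,2,\dots,M)$ and $a'=(M+1,2,\dots,M)$. Then $\mathcal G(0)=\{a\}$, $\mathcal G(1)=\{a'\}$, and $\mathcal G(x)\subseteq\{a,a'\}$ for all $x$. We claim that every $\mathbf v$ admits an $x$ with $p_{\mathbf v}(x)\ge1/3$.

*Sorting.* The output $a$ requires $\tilde a_1\ge\tilde a_2\ge\tilde a_{M+1}$, and $a'$ requires the reverse order. If the claim fails at both endpoints, the first entry of $\boldsymbol\mu_{\mathbf v}$ exceeds the second at $x=0$ and is smaller at $x=1$. So they are equal at some $x$. There, $\tilde a_2$ is the strictly smallest of the three with probability at least $1/3$ if the mean of $\tilde a_{M+1}$ is at least that of $\tilde a_2$. Otherwise it is the strictly largest with probability at least $1/3$. Either event excludes both $a$ and $a'$.

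*Binary.* Relabel the sensors so that the codewords of sensors 1 and 2 differ in each of the first two bits. If the claim fails at both endpoints, the first entry of $\boldsymbol\mu_{\mathbf v}$ changes sign, so it vanishes at some $x$. There the first bit is uniform and independent of the second. With probability $1/2$, these two bits match neither codeword.

Lemma 2 with $j=\rho=1$ gives $B_{\epsilon_0}\ge c\delta$, and hence $\mathcal E\ge c\delta$.

### 5) The bound $\mathcal E\ge c\delta^2$ in every dimension

Assume (A2). We use a standard two-point argument. Let

$$F(\mathbf q)=\min_{a:\,a(1)\ne1}Q(\mathbf q,a)-\min_{a:\,a(1)=1}Q(\mathbf q,a).$$

By (3), $F$ increases in $q_{1,1}$ at rate at least $c_0$. For the weights (6), the points $\gamma_0(0)$ and $\gamma_0(1)$ from the proof of Lemma 1 differ only in $q_{1,1}$, and $F(\gamma_0(0))>0>F(\gamma_0(1))$. These signs persist when the other entries $\mathbf q'$ range over a small closed ball. Thus $F$ vanishes at an intermediate value $q_{1,1}=z(\mathbf q')$.

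Let $0\le y\le\delta/8$. At $q_{1,1}=z+y$, every action with $a(1)\ne1$ has gap at least $c_0y$. At $q_{1,1}=z-y$, so does every action with $a(1)=1$. The means at these two states differ by at most $\sigma$.

Either the first error has probability at least $1/2$, or by (4) the second has probability at least $\Phi(-1)$. So the two expected gaps sum to at least $\Phi(-1)c_0y$. For small $\delta$, all these states lie in a fixed compact subset of the open cube. Integrating over $y$ and $\mathbf q'$ gives $\mathcal E\ge c\delta^2$. This completes the lower bounds of Propositions 2 and 4. ∎

## Appendix B: Proofs of the Upper Bounds

A *$\Lambda$-score* is a function $h(\mathbf s,a)\in[0,\Lambda]$ that is $\Lambda$-Lipschitz in $\mathbf s$ and satisfies $\min_ah(\mathbf s,a)=0$. Its ordered values $0=h_{(1)}\le h_{(2)}\le\cdots$ are also $\Lambda$-Lipschitz in $\mathbf s$.

For $1\le j<K$, say that a mapping *resolves $j$-fold ties at scale $\eta=\eta(\delta)$* if the following holds. For every $\Lambda$ and all small $\delta$, there is a function $\Theta=\Theta(\boldsymbol\xi)\ge0$ with $\mathbb E[\Theta^j]=O(\eta^j)$, such that every $\Lambda$-score admits an actor of resolution $\delta$ whose action $\hat a$ satisfies

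$$h_{(j+1)}(\mathbf s)>\Theta\quad\Longrightarrow\quad h(\mathbf s,\hat a)\le\Theta.\tag{7}$$

### 1) From ties to performance

**Lemma 4.** Such a mapping has $B_\epsilon=O(\eta^j)$ under (A1), and $\mathcal E=O(\eta^{\min\{j,2\}})$ under (A2).

*Proof.* Assume (A1). Choose a Lipschitz $\hat\Delta$ within $\epsilon/8$ of $\Delta$. Draw independent offsets $\omega_a$, uniform on $[0,\epsilon/4]$, once before time $0$. Let $h(\mathbf s,a)$ be $\hat\Delta(\mathbf s,a)+\omega_a$ minus its minimum over $a$. This is a $\Lambda$-score with $\Lambda$ independent of the offsets, and $\Delta\le h+\epsilon/2$. By (7), a gap above $\epsilon$ requires $\Theta>\epsilon/2$ or $h_{(j+1)}(\mathbf s)\le\Theta$.

Fix $\mathbf s$ and $\theta\ge0$. The event $h_{(j+1)}(\mathbf s)\le\theta$ requires $j$ of the perturbed values to lie at most $\theta$ above another one. Its probability over the offsets is at most $K^{j+1}(4\theta/\epsilon)^j$.

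The pair $(\mathbf q(t),\boldsymbol\xi(t))$ is independent of the offsets. Markov's inequality and a union bound over the AoI vectors give, for every $t$,

$$\Pr[\Delta(\mathbf s(t),a(t))>\epsilon]\le\big[(2/\epsilon)^j+\bar\tau^NK^{j+1}(4/\epsilon)^j\big]\,\mathbb E[\Theta^j].$$

The discounted average obeys the same bound, so some fixed choice of offsets achieves it.

Now assume (A2), and use the score $h=\Delta$. For each fixed $\boldsymbol\tau$, we claim the following margin bounds, of the type used in [13]:

$$\Pr[\Delta_{(2)}\le\theta]=O(\theta),\qquad\Pr[\Delta_{(3)}\le\theta]=O(\theta^2),\qquad\text{uniformly in }\theta>0.\tag{8}$$

Take two or three distinct assignments, and a channel $m$ on which they do not all agree. One of them, say $a$, puts a sensor there that the others do not. By (3), the entry $q_{a(m),m}$ affects only $Q(\mathbf s,a)$ among their values, with slope at most $-c_0$.

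With all other entries fixed, the condition $|Q(\mathbf s,a)-Q(\mathbf s,a')|\le\theta$ confines this entry to an interval of length at most $2\theta/c_0$. So two assignments are within $\theta$ of each other on a set of volume at most $2\theta/c_0$. For three, the further condition $|Q(\mathbf s,a')-Q(\mathbf s,a'')|\le\theta$ does not involve this entry, and Fubini's theorem gives volume at most $(2\theta/c_0)^2$. The density is bounded, so a union bound proves (8).

If $\Delta_{(2)}>\Theta$, then (7) forces $\hat a$ to be optimal. Hence

$$\Delta(\mathbf s,\hat a)\le\begin{cases}\Lambda\,\mathbb 1\{\Delta_{(2)}\le\Theta\},&j=1,\\ \Theta\,\mathbb 1\{\Delta_{(2)}\le\Theta\}+\Lambda\,\mathbb 1\{\Delta_{(3)}\le\Theta\},&j\ge2.\end{cases}$$

Sum the right side over the AoI vectors, and apply (8) conditionally on $\boldsymbol\xi(t)$, which is independent of $\mathbf q(t)$. The expected gap in each slot is $O(\mathbb E[\Theta^{\min\{j,2\}}])$. By Jensen's inequality, this is $O(\eta^{\min\{j,2\}})$. ∎

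Each actor below has a constant scalar noise level $\sigma$, equal to $\delta$ times a Lipschitz bound for its mean. It therefore has resolution $\delta$. The letter $L$ denotes a constant depending only on $\Lambda$, $N$, $M$ and $d$. When a mapping is invariant under positive scaling, we tacitly scale $\boldsymbol\mu$ and $\sigma$ together so that $\boldsymbol\mu\in[-1,1]^d$.

### 2) Moment mappings

Let $k<K$. The difference of two vectors in $\mathcal W$ has at most $2k$ nonzero entries. For odd $d$, its zeroth moment vanishes. Vandermonde matrices with distinct nodes are nonsingular, so there is a constant $C$ with

$$\|\mathbf w-\mathbf w'\|_\infty\le C|\mathbf H\mathbf w-\mathbf H\mathbf w'|\quad\text{for all }\mathbf w,\mathbf w'\in\mathcal W .$$

If the mean is $\mathbf H\mathbf w$ with $\mathbf w\in\mathcal W$, then $|\mathbf H\hat{\mathbf w}-\mathbf H\mathbf w|\le2\sigma|\boldsymbol\xi|$. Therefore

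$$\|\hat{\mathbf w}-\mathbf w\|_\infty\le e\triangleq2C\sigma|\boldsymbol\xi|.\tag{9}$$

*Even $d$.* Take $w_a=(h_{(k+1)}-h(\mathbf s,a))_+$. Then $\mathbf w\in\mathcal W$ and $\max_aw_a=h_{(k+1)}$. The mean $\mathbf H\mathbf w$ is $L$-Lipschitz, so $\sigma=L\delta$.

By (9), $w_{\hat a}\ge h_{(k+1)}-2e$. If $h_{(k+1)}>2e$, then $w_{\hat a}>0$, and so $h(\mathbf s,\hat a)=h_{(k+1)}-w_{\hat a}\le2e$. Thus (7) holds with $j=k$ and $\Theta=2e$, and $\mathbb E[\Theta^k]=O(\delta^k)$.

*Odd $d$.* Put $\eta=A\eta_d$, with a constant $A$ to be chosen, and take

$$w_a=\frac{(\eta-h(\mathbf s,a))_+}{\sum_{a'}(\eta-h(\mathbf s,a'))_+}.$$

The denominator is at least $\eta$. So the mean $\mathbf H\mathbf w\in[0,1]^d$ is $(L/\eta)$-Lipschitz, and $\sigma=L/(A\sqrt{\ln(1/\delta)})$. For large enough $A$, the Gaussian tail bound gives $\Pr[e\ge1/k]=O(\delta^k)$.

If $h_{(k+1)}>\eta$, then $\mathbf w\in\mathcal W$. If also $e<1/k$, then (9) and $\hat w_{\hat a}\ge1/k$ imply $w_{\hat a}>0$, that is, $h(\mathbf s,\hat a)<\eta$. Thus (7) holds with $\Theta=\eta$ when $e<1/k$ and $\Theta=\Lambda$ otherwise. This gives $\mathbb E[\Theta^k]=O(\eta_d^k)$.

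In both cases, $\phi_d$ resolves $k$-fold ties at scale $\eta_d$. The polytope $P$ has $K$ vertices and dimension $D$, so $K\ge D+1$. Lemma 4 now proves Proposition 1(b) and the upper bounds of Proposition 2. For $d>4$ in Proposition 2, apply $\phi_4$ to four of the coordinates.

### 3) Sorting, binary and two-register mappings

For sorting, let $\mathbf c_a$ have entry $M+1-m$ in position $a(m)$ and zeros elsewhere. For the binary mapping, let $\mathbf c_a$ be the $\pm1$ codeword of $a$. In both cases,

$$\phi(\lambda\mathbf c_a+\mathbf z)=a\quad\text{whenever }\|\mathbf z\|_\infty<\lambda/2.\tag{10}$$

Let $a$ and $a'$ be the best and second best actions under $h(\mathbf s,\cdot)$.

*One register.* Use the mean $h_{(2)}\mathbf c_a$. It vanishes when $a$ is ambiguous. It is therefore a continuous piecewise linear function of the score vector, and so it is $L$-Lipschitz in $\mathbf s$. By (10), (7) holds with $j=1$ and $\Theta=2\sigma\|\boldsymbol\xi\|_\infty$, where $\sigma=L\delta$.

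*Two registers.* Put $x=h_{(3)}$ and $y=h_{(3)}-h_{(2)}\in[0,x]$. Fix an order on $\mathcal A$. Let the sign $\iota$ be $+$ if $a$ precedes $a'$, and $-$ otherwise. Use the means

$$\mathbf z^{\iota}=x\,\mathbf c_a,\qquad\mathbf z^{-\iota}=(x-2y)_+\mathbf c_a+(2y-x)_+\mathbf c_{a'},\qquad\zeta=\iota\min\{y,x-y\}.$$

The pair $(a,a')$ is ambiguous only in the following cases, and in each the mean is unaffected.

- If $x=0$, the mean is zero.
- If $y=0<x$, it is $(x\mathbf c_a,x\mathbf c_a,0)$ for every choice of $a'$.
- If $y=x>0$, then $\zeta=0$, register $+$ holds the earlier of the two tied actions, and register $-$ holds the later.

So the mean is again a continuous piecewise linear function of the score vector, and we take $\sigma=L\delta$.

Let $\Theta=6\sigma\|\boldsymbol\xi\|_\infty$ and suppose $x>\Theta$. Every noise entry is then smaller than $x/6$ in magnitude, and register $\iota$ decodes to $a$ by (10). There are three cases.

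- If $y\le x/3$, the other register also decodes to $a$.
- If $x/3<y<2x/3$, then $|\zeta|>x/3$, so register $\iota$ is selected.
- If $y\ge2x/3$, the other register decodes to $a'$, and $|\zeta|=h_{(2)}$. That register can be selected only if $h_{(2)}\le\sigma\|\boldsymbol\xi\|_\infty\le\Theta$.

Hence (7) holds with $j=2$ at scale $\delta$. Lemma 4 gives all the upper bounds of Proposition 4.

### 4) Proposition 3(b)

Choose $\bar\tau^N$ disjoint closed cubes in $[-1,1]^{NM}$. Let $\boldsymbol\mu(\boldsymbol\tau,\cdot)$ be an affine bijection from $[0,1]^{N\times M}$ onto the cube indexed by $\boldsymbol\tau$, and ignore any further coordinates. The map $\boldsymbol\mu$ is bi-Lipschitz, so we may take $\sigma$ proportional to $\delta$.

Let $\phi$ find the state whose image is nearest to $\tilde{\mathbf a}$ and return an optimal action for that state. The decoded state is within $O(\delta|\boldsymbol\xi|)$ of the true one. By uniform continuity of $\Delta$, a gap above $\epsilon$ requires $|\boldsymbol\xi|\ge c/\delta$. This has probability $O(e^{-c/\delta^2})$. ∎

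## References

[1] G. Pang, W. Liu, Y. Li, and B. Vucetic, "DRL-based resource allocation in remote state estimation," arXiv:2205.12267, 2022.

[2] A. S. Leong, A. Ramaswamy, D. E. Quevedo, H. Karl, and L. Shi, "Deep reinforcement learning for wireless sensor scheduling in cyber-physical systems," *Automatica*, vol. 113, 2020.

[3] G. Dulac-Arnold et al., "Deep reinforcement learning in large discrete action spaces," arXiv:1512.07679, 2015.

[4] Y. Chandak, G. Theocharous, J. Kostas, S. Jordan, and P. S. Thomas, "Learning action representations for reinforcement learning," in *Proc. ICML*, 2019.

[5] J. C. Bean, "Genetic algorithms and random keys for sequencing and optimization," *ORSA J. Comput.*, vol. 6, 1994.

[6] H. G. Ramaswamy and S. Agarwal, "Convex calibration dimension for multiclass loss matrices," *J. Mach. Learn. Res.*, vol. 17, 2016.

[7] E. Nueve, B. Waggoner, D. Kimpara, and J. Finocchiaro, "Trading off consistency and dimensionality of convex surrogates for the mode," arXiv:2402.10818, 2024.

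[8] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[9] S. Xiang and H. Li, "Revisiting the continuity of rotation representations in neural networks," arXiv:2006.06234, 2020.

[10] B. Grünbaum, *Convex Polytopes*, 2nd ed. Springer, 2003.

[11] E. G. Bajmóczy and I. Bárány, "On a common generalization of Borsuk's and Radon's theorem," *Acta Math. Acad. Sci. Hungar.*, vol. 34, 1979.

[12] P. V. M. Blagojević, F. Frick, and G. M. Ziegler, "Tverberg plus constraints," *Bull. London Math. Soc.*, vol. 46, 2014; arXiv:1401.0690.

[13] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *Ann. Statist.*, vol. 35, 2007.
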